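\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\R{\mathbb R}
\newcommand\X{\mathbb X}
\newcommand\Y{\mathbb Y}
\newcommand\E{\mathbb E}
\newcommand\Sp{\mathbb S}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
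\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the strongest second-order necessary optimality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly which first- and second-order derivatives can occur at a local minimizer of a finite-dimensional optimization problem with cone reducible constraints. This covers nonlinear, second-order cone, and semidefinite programs, and no constraint qualification is imposed. Given derivatives occur if and only if the Fritz--John multipliers which satisfy a second- or mixed-order condition in a critical direction can be chosen, in an asymptotic sense, as a \emph{continuous} function of that direction. Hence, this new necessary optimality condition implies every other one which is stated in terms of these derivatives and is valid for data that are twice differentiable at the minimizer. The continuity requirement is redundant if the rank defect of the equality constraints is at most one, and it already matters for defect two. The data which we construct have Lipschitz continuous derivatives. They can be chosen twice continuously differentiable under a subregularity assumption, but not in general. For semialgebraic cones, we further show that the derivatives occurring at local minimizers form a semialgebraic set.
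\end{abstract}

\noindent\textbf{MSC:} 90C46, 90C30, 90C22, 49J53, 58K40

\section{Introduction}\label{sec:intro}

A necessary optimality condition inspects a few derivatives of the problem data at a feasible point and, if it is violated, certifies that this point is not a local minimizer. In the presence of a constraint qualification, the appropriate conditions of first and second order are classical, see \cite{BS}. Without one, it is still true that each critical direction admits a Fritz--John (FJ) multiplier for which the Hessian of the Lagrangian is nonnegative in that direction, see \cite{BZ,LMO}. However, as soon as the gradients of the equality constraints are linearly dependent, some multiplier appears with both signs. The condition then holds regardless of the objective function and of all second-order derivatives.

Several informative substitutes have been developed for this degenerate situation. The theory of $2$-regularity, initiated in \cite{Avakov,Tretyakov} and extended e.g.\ in \cite{AAI,Gfrerer2007}, provides conditions of mixed order, which combine the gradient of the objective function with second-order derivatives of the constraints. Another approach bounds the index of the Hessian of the Lagrangian, see \cite{Arutyunov1998} and the survey \cite{Arutyunov2012}. Building on \cite{Gfrerer2014}, Benko and Mehlitz \cite{BM} derived mixed-order conditions from directional asymptotic stationarity. They also showed that, for convex polyhedral constraints and the relevant directions, their conditions coincide with those from \cite{AAI,Gfrerer2014}, see \cite[Sections~3.2 and~4.3]{BM}. Such an agreement of different approaches suggests the question whether first- and second-order derivatives contain any further information on optimality.

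We answer this question by identifying all of this information. Let us call a necessary condition the \emph{strongest} one if, whenever it holds, the data can be changed by terms of higher order so that the reference point becomes a local minimizer. This way of measuring sharpness is taken from Gfrerer \cite{Gfrerer2006}, who obtained results of this type in the nondegenerate case. To the best of our knowledge, the strongest condition has not been known for general degenerate problems, even if only equality constraints are present. The conditions mentioned above treat each critical direction separately. What they miss is that the multipliers for different directions have to fit together continuously, and we show that nothing else is missing.

In Section~\ref{sec:notation}, we make this requirement precise by introducing \emph{multiplier fields}. Section~\ref{sec:inclusions} provides the two constructions on which our findings rest. Both concern a quadratic mapping whose derivative may change its rank in an arbitrary way. The first one is a Lyapunov--Schmidt reduction with a gradual cutoff of the singular values, and it produces multipliers which depend continuously on the direction. The second one suppresses the nearly singular part of the mapping close to its zeros, after which these zeros can be removed with the aid of the multipliers.

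Our main result, Theorem~\ref{thm:main}, states that the existence of a multiplier field is the strongest necessary condition for data which are twice differentiable at the reference point. In the remainder of Section~\ref{sec:main}, we compare it with the mixed-order conditions and determine the degree of degeneracy at which continuity starts to matter. In Example~\ref{ex:hairy}, for instance, nonoptimality is a consequence of the hairy ball theorem. For twice \emph{continuously} differentiable data, our condition is of course still necessary. It remains the strongest one under an additional assumption, but not always, see Section~\ref{sec:C2}. In Section~\ref{sec:semialgebraic}, we prove that, for the standard problem classes and fixed dimensions, the condition amounts to finitely many polynomial sign conditions on the derivatives.

Topological obstructions to the removal of zeros are familiar in other contexts. We mention quadratic mappings \cite{Agrachev}, necessary and sufficient conditions for bifurcation in terms of the linearization \cite{Ize}, robustness of zeros under continuous perturbations \cite{FK}, and the removal of isolated zeros \cite{CL,ST}. The idea of first cutting off a mapping near a degenerate zero and then adding a small nonvanishing term is known from the last of these topics. Here, we need it for arbitrary zero sets and with bounds on two derivatives. The complementary question of when a Taylor polynomial \emph{guarantees} optimality belongs to the theory of sufficient jets, see e.g.\ \cite{Pham}.

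\section{Notation and preliminaries}\label{sec:notation}

\subsection{Basic notation}

All spaces are Euclidean, and $\Sp_V$ is the unit sphere of a space $V$. We write $\cl$, $\ri$, and $\spa$ for closure, relative interior, and linear hull, and $K^\circ$ for the polar of a cone $K$. The adjoint and the image of a linear operator $A$ are $A^*$ and $\Im A$. A quadratic mapping $Q$ is identified with its symmetric bilinear mapping, so that $Q(u)=Q(u,u)$ and $\nabla Q(u)v=2Q(u,v)$. With $\norm{Q}:=\max_{\norm{u}\leq1}\norm{Q(u)}$, we have $\norm{Q(u,v)}\leq\norm{Q}\norm{u}\norm{v}$.

A mapping is \emph{twice differentiable at} $\bar x$ if it is differentiable around $\bar x$ and its derivative is differentiable at $\bar x$. It is of class $C^{1,1}$ if its derivative is Lipschitz continuous, and \emph{smooth} means $C^\infty$. We repeatedly use that a positive nondecreasing function $\bar t$ on a subinterval $(0,a]$ of $(0,1)$ has a positive, continuous, strict minorant, namely $\eta\mapsto\int_0^\eta\bar t$.

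Functions of self-adjoint operators are defined via the spectral theorem. The proof of the following standard fact is given in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:matrix}
Let $\phi\colon\R\to\R$ be smooth and zero on $[4,\infty)$. On the space of all linear operators $b$ between two given Euclidean spaces, the mappings $b\mapsto\phi(bb^*)$ and $b\mapsto\phi(bb^*)b$ are smooth and bounded, and so is each of their derivatives.
\end{lemma}

\subsection{The model problem and its jet}

For $\varphi\colon\X\to\R$, $g\colon\X\to\Y$, and a closed set $D\subset\Y$, we consider
\begin{equation}\label{eq:P}\tag{P}
 \min_x\{\varphi(x)\,|\,g(x)\in D\}
\end{equation}
at a feasible point $\bar x$, and we set $\bar y:=g(\bar x)$. The following is assumed throughout.

\begin{assumption}\label{ass:standing}
The functions $\varphi$ and $g$ are twice differentiable at $\bar x$. The set $D$ is $C^2$-cone reducible at $\bar y$. That is, there are a closed convex cone $K_0$ in a space $\E_0$ and a $C^2$ mapping $\Xi$ from a neighborhood of $\bar y$ to $\E_0$ such that $\Xi(\bar y)=0$, $\nabla\Xi(\bar y)$ is surjective, and $D$ coincides with $\Xi^{-1}(K_0)$ around $\bar y$.
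\end{assumption}

If $D$ is convex and polyhedral, one takes $\Xi(y):=y-\bar y$ and the tangent cone $K_0:=\mathcal T_D(\bar y)$. Second-order cones, semidefinite cones, and products of such sets are covered as well, see \cite[Section~3.4.4]{BS}.

We call data $(\tilde\varphi,\tilde g)$ \emph{admissible} if they are defined around $\bar x$, are twice differentiable at $\bar x$, and have the same values and the same first- and second-order derivatives there as $(\varphi,g)$. Set $\E:=\R\times\E_0$ and $K:=\R_-\times K_0$. A mapping $G$ with values in $\E$ is said to have the \emph{jet} $(A,Q)$ if it is twice differentiable at $0\in\X$ with $G(0)=0$, $\nabla G(0)=A$, and $\nabla^2G(0)=2Q$. From now on, $(A,Q)$ is the jet of
\[
 x\mapsto\bigl(\varphi(\bar x+x)-\varphi(\bar x),\ \Xi(g(\bar x+x))\bigr).
\]
The next lemma, also proven in Appendix~\ref{sec:appendix}, translates optimality into a property of this jet.

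\begin{lemma}\label{lem:translation}
\leavevmode
\begin{enumerate}
\item If $\bar x$ is a local minimizer for some admissible data, then there is a mapping $G$ with jet $(A,Q)$ such that $0$ is an isolated point of $G^{-1}(K)$.
\item If such a mapping $G$ exists, then $\bar x$ is a strict local minimizer for some admissible data. These data are of class $C^{1,1}$ or $C^2$ whenever $G$ is.
\end{enumerate}
\end{lemma}

\subsection{Multiplier fields}

The critical cone, the set of critical unit directions, and the cone of FJ multipliers are
\[
 C:=A^{-1}(K),\qquad \Sigma:=C\cap\Sp_\X,\qquad \Lambda:=K^\circ\cap\ker A^*.
\]
Thus, $u\in C$ means $\nabla\varphi(\bar x)u\leq0$ and $\nabla g(\bar x)u\in\mathcal T_D(\bar y)$. For $\lambda=(\alpha,\zeta)\in\Lambda$, the vector $y^*:=\nabla\Xi(\bar y)^*\zeta$ belongs to the normal cone $\mathcal N_D(\bar y)$, and we have $\alpha\geq0$, $\alpha\nabla\varphi(\bar x)+\nabla g(\bar x)^*y^*=0$, and
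\[
 2\ip{\lambda}{Q(u)}
 =\nabla^2\bigl(\alpha\varphi+\ip{y^*}{g}\bigr)(\bar x)[u,u]
 +\ip{\zeta}{\nabla^2\Xi(\bar y)[\nabla g(\bar x)u,\nabla g(\bar x)u]}.
\]
This is the Hessian of the Lagrangian plus the usual curvature term, which vanishes in the polyhedral case.

\begin{definition}\label{def:field}
For $u\in\Sigma$, let
\[
 \mathcal M(u):=\bigl\{\lambda\in\Lambda\cap\Sp_\E\,\big|\,
 \ip{\lambda}{Q(u)}>0\ \text{ or }\ \ip{\lambda}{Q(u,v)}\geq0\text{ for all }v\in C\bigr\}.
\]
A \emph{multiplier field} is a continuous mapping $\lambda\colon(0,1]\times\Sigma\to\Lambda\cap\Sp_\E$ such that, whenever $\varepsilon_k\to0$ and $u_k\to u$ in $\Sigma$, all accumulation points of $\{\lambda(\varepsilon_k,u_k)\}$ belong to $\mathcal M(u)$. If $\Sigma=\emptyset$, the empty mapping is a multiplier field.
\end{definition}

Note that $\ip{\lambda}{Q(u)}\geq0$ holds for each $\lambda\in\mathcal M(u)$. If a multiplier field exists, then all the sets $\mathcal M(u)$ are nonempty by compactness.

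\section{Isolated solutions of degenerate conic inclusions}\label{sec:inclusions}

In this section, we study the inclusion $G(x)\in K$ for mappings with jet $(A,Q)$. We assume $C\neq\{0\}$ and only use that $K$ is a closed convex cone.

\subsection{Reduced fields}

We start by singling out the degenerate equations which are hidden in the inclusion. Set
\begin{gather*}
 \Gamma:=\Lambda^\circ=\cl(K+\Im A),\qquad W:=\spa\Gamma=\spa K+\Im A,\\
 N:=W^\perp=\Lambda\cap(-\Lambda),\qquad V:=\spa C.
\end{gather*}
Let $\pi$ be the orthogonal projection onto $N$. We define $Q_W:=Q-\pi Q$, the quadratic mapping $P\colon V\to N$ by $P(u):=\pi Q(u)$, and
\[
 \Omega:=\{u\in\ri C\,|\,u\neq0,\ Q_W(u)\in\ri\Gamma\},\quad
 \Omega_1:=\Omega\cap\Sp_V,\quad Z:=\{u\in\Sp_V\,|\,P(u)=0\}.
\]
The set $\Omega$ is open in $V$ and invariant under positive scaling. Roughly speaking, along the directions in $\Omega$, only the equation $P(u)=0$ can prevent feasibility.

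\begin{lemma}\label{lem:M_on_Omega}
Let $u\in\Omega_1$ and $\lambda\in\mathcal M(u)$. Then $\ip{\pi\lambda}{P(u)}\geq0$. In the case of equality, we have $\lambda\in N$ and $\nabla P(u)^*\lambda=0$.
\end{lemma}
\begin{proof}
We have $\lambda-\pi\lambda\in\Lambda\cap W$, and $Q_W(u)$ is an interior point of $\Gamma$ relative to $W$. Hence, $\ip{\lambda-\pi\lambda}{Q_W(u)}\leq0$, with equality only if $\lambda=\pi\lambda$. The sum of this number and $\ip{\pi\lambda}{P(u)}$ is $\ip{\lambda}{Q(u)}\geq0$, which gives the first claim. In the case of equality, we find $\lambda\in N$ and $\ip{\lambda}{Q(u)}=0$. The linear function $\ip{\lambda}{Q(u,\cdot)}$ is then nonnegative on $C$ and vanishes at $u\in\ri C$, so it vanishes on $V$.
\end{proof}

\begin{definition}\label{def:reduced}
A \emph{reduced field} is a continuous mapping $\nu\colon(0,1]\times\Omega_1\to N$ with the following property. If $s_k\to0$, $u_k\to u$ in $\Omega_1$, and $\nu_k:=\nu(s_k,u_k)$ satisfies $\ip{\nu_k}{P(u_k)}\leq0$ for all $k$, then
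\[
 P(u)=0,\qquad\norm{\nu_k}\to1,\qquad\nabla P(u_k)^*\nu_k\to0.
\]
\end{definition}

\begin{lemma}\label{lem:field_to_reduced}
If $\lambda$ is a multiplier field, then $\nu(s,u):=\pi\lambda(s,u)+P(u)$ is a reduced field.
\end{lemma}
\begin{proof}
Take sequences as in Definition~\ref{def:reduced}. Each accumulation point $\bar\lambda$ of the bounded sequence $\{\lambda(s_k,u_k)\}$ belongs to $\mathcal M(u)$ and satisfies $\ip{\pi\bar\lambda}{P(u)}+\norm{P(u)}^2\leq0$. Lemma~\ref{lem:M_on_Omega} yields $P(u)=0$, $\bar\lambda\in\Sp_N$, and $\nabla P(u)^*\bar\lambda=0$, and the claim follows.
\end{proof}

\subsection{From isolated solutions to reduced fields}

\begin{proposition}\label{prop:necessity}
If $G$ has the jet $(A,Q)$ and $0$ is an isolated point of $G^{-1}(K)$, then a reduced field exists.
\end{proposition}
\begin{proof}
Multiplying $G$ by a positive constant, we may assume $\norm{Q}\leq1$. The remainder $\rho:=G-A-Q$ satisfies $\nabla\rho(x)=o(\norm{x})$. Thus, its Lipschitz constant on the ball of radius $t$ around $0$ is $o(t)$.

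\emph{Step 1: approximation of $P$ by mappings without zeros.}
Since $W=\spa K+\Im A$, there is a linear operator $R\colon W\to\X$ with $w+ARw\in\spa K$ for all $w\in W$. We claim that there is a smooth mapping $a\colon\Omega\to\X$ such that
\[
 m(u):=Q_W(u)+Aa(u)\in\ri K\qquad\text{for all }u\in\Omega.
\]
Indeed, $\ri\Gamma=\ri K+\Im A$ holds by \cite[Theorem~6.3, Corollary~6.6.2]{Rockafellar}. For $u'\in\Omega$, we thus find $a'$ with $Q_W(u')+Aa'\in\ri K$, and $a(u):=a'+R(Q_W(u)-Q_W(u'))$ works for all $u$ near $u'$. As $\ri K$ is convex, a partition of unity gives the claim.

For $u\in\Omega$, $z\in\X$ with $\norm{z}\leq1$, and small $t>0$, set
\[
 x:=tu+t^2(a(u)+z),\qquad e(t,u,z):=Q(x/t)-Q(u)+t^{-2}\rho(x),
\]
and $e_W:=e-\pi e$. Then
\begin{equation}\label{eq:expansion}
 G(x)=tAu+t^2\bigl(m(u)+Az+e_W\bigr)+t^2\bigl(P(u)+\pi e\bigr).
\end{equation}
Let $u$ range over a compact set $U\subset\Omega$. As $t\downarrow0$, both the supremum norm and the Lipschitz constant of $e(t,\cdot,\cdot)$ tend to zero. For small $t$, the mapping $z\mapsto Re_W(t,u,z)$ is therefore a contraction of the unit ball with constant $1/2$. Its fixed point $z(t,u)$ is continuous in $(t,u)$ and Lipschitz continuous in $u$, uniformly for small $t$. Hence, the supremum norm and the Lipschitz constant on $U$ of
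\[
 f(t,\cdot):=\pi e(t,\cdot,z(t,\cdot))
\]
tend to zero as well.

For $z=z(t,u)$, the vector $Az+e_W$ belongs to $\spa K$ and tends to zero uniformly on $U$. Furthermore, $m(U)$ is a compact subset of $\ri K$, and $Au\in K$. For small $t$, the sum of the first two terms on the right of \eqref{eq:expansion} thus belongs to $K$. On the other hand, $G(x)\notin K$ since $x$ is small and nonzero. Consequently, $P+f(t,\cdot)$ has no zero in $U$.

For $\eta\in(0,1/10]$, we apply this to
\[
 U_\eta:=\{v\in V\,|\,\norm{v}\leq2,\ \dist(v,V\setminus\Omega)\geq\eta/2\}.
\]
Let $\bar t(\eta)\in(0,1]$ be maximal such that, for all $t<\bar t(\eta)$, the above construction works on $U_\eta$, the mapping $P+f(t,\cdot)$ has no zero there, and $f(t,\cdot)$ has supremum norm and Lipschitz constant at most $\eta^4$ there. Then $\bar t$ is nondecreasing. We pick a positive, continuous, strict minorant $t(\cdot)$ and write $f_\eta:=f(t(\eta),\cdot)$.

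\emph{Step 2: gradual Lyapunov--Schmidt reduction.}
The set
\[
 \mathcal F:=\{(\eta,u)\in(0,1/10]\times\Omega_1\,|\,\dist(u,V\setminus\Omega)\geq\eta,\ \norm{P(u)}\leq\eta^3\}
\]
is closed in $(0,1]\times\Omega_1$. For $(\eta,u)\in\mathcal F$, let $B:=\nabla P(u)$ and
\[
 S:=B^*\bigl(\max\{BB^*,\eta^2\}\bigr)^{-1},\qquad T:=\max\{I-BB^*/\eta^2,0\}.
\]
These operators depend continuously on $(\eta,u)$ and satisfy $\norm{S}\leq1/\eta$ and $BS=I-T$. For $h\in V$ with $\norm{h}\leq2\eta^2$, we have $u+h\in U_\eta$ and can define
\[
 y(h):=P(u)+P(h)+f_\eta(u+h).
\]
Then $\norm{y(h)-P(u)}\leq5\eta^4$, so $\norm{y(h)}\leq2\eta^3$, and $y$ has Lipschitz constant at most $5\eta^2$. Hence, $h\mapsto-Sy(h)$ is a contraction of the ball of radius $2\eta^2$ with constant $1/2$. Its fixed point $h$ depends continuously on $(\eta,u)$, and
\[
 Ty(h)=y(h)+Bh=(P+f_\eta)(u+h)\neq0.
\]
Thus, $\nu_0(\eta,u):=Ty(h)/\norm{Ty(h)}$ is continuous on $\mathcal F$. The operator $T$ is positive semidefinite, and its image is spanned by eigenvectors of $BB^*$ with eigenvalues below $\eta^2$. This gives
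\begin{equation}\label{eq:nu0}
 \norm{B^*\nu_0}\leq\eta,\qquad\ip{\nu_0}{P(u)}\geq\ip{\nu_0}{y(h)}-5\eta^4\geq-5\eta^4.
\end{equation}

\emph{Step 3: definition of the field.}
By Tietze's theorem, $\nu_0$ extends to a continuous mapping from $(0,1]\times\Omega_1$ to the closed unit ball of $N$. Set
\[
 \nu(\eta,u):=\nu_0(\eta,u)+\eta^{-3}P(u).
\]
Suppose that $\eta_k\to0$, $u_k\to u$ in $\Omega_1$, and $\ip{\nu(\eta_k,u_k)}{P(u_k)}\leq0$. From $\norm{\nu_0}\leq1$, we get $\norm{P(u_k)}\leq\eta_k^3$. Hence, $P(u)=0$, and $(\eta_k,u_k)\in\mathcal F$ for large $k$. The second estimate in \eqref{eq:nu0} now yields $\norm{P(u_k)}^2\leq5\eta_k^7$. Therefore, $\nu(\eta_k,u_k)$ differs from the unit vector $\nu_0(\eta_k,u_k)$ by at most $\sqrt{5\eta_k}$, and the first estimate in \eqref{eq:nu0} completes the proof.
\end{proof}

\subsection{From reduced fields to isolated solutions}\label{sec:sufficiency}

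Let $\mathcal H$ be the space of smooth mappings $E\colon V\setminus\{0\}\to\E$ which are positively homogeneous of degree two. We identify them with their restrictions to $\Sp_V$ and set $\norm{E}_j:=\max_{i\leq j}\max_{u\in\Sp_V}\norm{\nabla^iE(u)}$. A \emph{path} is a family $E_r\in\mathcal H$, $r\in(0,1/2]$, such that $(r,u)\mapsto E_r(u)$ is continuous. The letter $c$ denotes constants which do not depend on $r$.

\begin{definition}\label{def:separating}
A path $Q_r$ is called \emph{separating} if, for all $r\in(0,1/2]$,
\[
 \norm{Q_r-Q}_1\leq cr,\qquad\norm{Q_r-Q}_2\leq c,\qquad Q_r(u)\notin\Gamma\quad\text{for all }u\in\Sigma.
\]
\end{definition}

In order to construct such a path, we first dispose of the boundaries of $C$ and $\Gamma$. Fix $u_0\in\ri C$ with $\norm{u_0}\leq1$ and $w_0\in\ri\Gamma$. Set $\psi_r(x):=x+r\norm{x}u_0$ and
\[
 \mathcal U:=\left\{\Bigl(r,\frac{\psi_r(u)}{\norm{\psi_r(u)}}\Bigr)\,\middle|\,
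 r\in(0,1/2],\ u\in\Sigma,\ Q_W(\psi_r(u))-rw_0\in\Gamma\right\}.
\]
Due to $C+\ri C\subset\ri C$ and $\Gamma+\ri\Gamma\subset\ri\Gamma$, we have $\mathcal U\subset(0,1/2]\times\Omega_1$. For each $r_0>0$, the part of $\mathcal U$ where $r\geq r_0$ is compact.

\begin{lemma}\label{lem:shift}
Let $E_r$ be a path with values in $N$ such that $P(u)+E_r(u)\neq0$ for all $(r,u)\in\mathcal U$. Then the path
\[
 Q_r(x):=(Q+E_r)(\psi_r(x))-r\norm{x}^2w_0
\]
satisfies $Q_r(u)\notin\Gamma$ for all $u\in\Sigma$, and $\norm{Q_r-Q}_j\leq c(r+\norm{E_r}_j)$ for $j=1,2$.
\end{lemma}
\begin{proof}
Suppose that $Q_r(u)\in\Gamma\subset W$ for some $u\in\Sigma$. Splitting this vector into its components in $W$ and $N$ gives $Q_W(\psi_r(u))-rw_0\in\Gamma$ and $(P+E_r)(\psi_r(u))=0$. By homogeneity, this contradicts the assumption. The estimates follow from the chain rule, since $1/2\leq\norm{\psi_r}\leq3/2$ on $\Sp_V$, and $\psi_r$ differs from the identity by $r$ times a fixed mapping which is smooth on $V\setminus\{0\}$.
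\end{proof}

Next, we turn a reduced field into a small smooth perturbation.

\begin{lemma}\label{lem:smoothing}
Let a reduced field exist, and let $\delta\colon(0,1/2]\to(0,\infty)$ be continuous. Then there is a path $n_r$ with values in $N$ and $\norm{n_r}_2\leq r$ such that, for each $(r,u)\in\mathcal U$, the vector $n:=n_r(u)$ satisfies
\begin{equation}\label{eq:good}
 \ip{n}{P(u)}>0\qquad\text{or}\qquad
 \dist(u,Z)<\delta(r)\ \text{ and }\ \norm{\nabla P(u)^*n}<\delta(r)\norm{n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\nu$ be a reduced field and $r_0\in(0,1/2]$. By Definition~\ref{def:reduced} and compactness, there is a largest $\bar s(r_0)\in(0,1]$ such that $n:=\nu(s,u)$ satisfies \eqref{eq:good} for all $s<\bar s(r_0)$ and all $(r,u)\in\mathcal U$ with $r\geq r_0$. The function $\bar s$ is nondecreasing. For a positive, continuous, strict minorant $s(\cdot)$, the mapping $(r,u)\mapsto\nu(s(r),u)$ satisfies \eqref{eq:good} on $\mathcal U$. We extend it continuously from this relatively closed set to $(0,1/2]\times\Sp_V$.

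The triples $(r,u,n)$ with $(r,u)\in\mathcal U$ which violate \eqref{eq:good} form a closed subset of $(0,1/2]\times\Sp_V\times N$. Approximating the extension within a suitable positive continuous tolerance, see \cite[Theorem~6.21]{Lee}, we thus get a smooth mapping which still satisfies \eqref{eq:good} on $\mathcal U$. Finally, \eqref{eq:good} is invariant under positive scaling of $n$. Multiplication by a sufficiently small positive continuous function of $r$ ensures $\norm{n_r}_2\leq r$.
\end{proof}

The mapping $P+n_r$ may still have zeros, namely at points close to $Z$ where $P(u)$ almost belongs to $\ker\nabla P(u)^*$. Therefore, we remove this part of $P$ beforehand.

\begin{proposition}\label{prop:path}
If a reduced field exists, then so does a separating path.
\end{proposition}
\begin{proof}
Fix a smooth function $\phi\colon\R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $x\in V$, set
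\[
 \Pi_r(x):=\phi\bigl(r^{-2}\nabla P(x)\nabla P(x)^*\bigr).
\]
Let $\chi_r\colon V\to[0,1]$ be the convolution of $\min\{1,\max\{0,3-\dist(\cdot,Z)/r\}\}$ with a standard mollifier of radius $r$, where $\chi_r:=0$ if $Z=\emptyset$. Then $\chi_r(x)=1$ if $\dist(x,Z)\leq r$, $\chi_r(x)=0$ if $\dist(x,Z)\geq4r$, and $\norm{\nabla^j\chi_r}\leq cr^{-j}$ for $j\leq 2$. We claim that $F_r:=\chi_r\Pi_rP$ satisfies
\begin{equation}\label{eq:F}
 \norm{\nabla^jF_r(x)}\leq cr^{2-j}\qquad\text{for all }x\in V,\ j=0,1,2.
\end{equation}
It suffices to consider $x=z+r\xi$ with $z\in Z$ fixed and $\norm{\xi}<5$. Since $P$ is quadratic and $P(z)=0$, we have
\begin{equation}\label{eq:taylor}
 P(x)=\nabla P(x)(x-z)-P(x-z).
\end{equation}
With $b:=r^{-1}\nabla P(x)=r^{-1}\nabla P(z)+\nabla P(\xi)$, this gives
\[
 \Pi_r(x)P(x)=r^2\bigl(\phi(bb^*)b\,\xi-\phi(bb^*)P(\xi)\bigr).
\]
The operator $b$ is an affine function of $\xi$ whose linear part depends neither on $r$ nor on $z$. By Lemma~\ref{lem:matrix}, the expression in parentheses and its first two derivatives w.r.t.\ $\xi$ are bounded, uniformly in $r$ and $z$. This proves \eqref{eq:F}.

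Take $n_r$ from Lemma~\ref{lem:smoothing} with $\delta(r):=r$, and define a path by $E_r:=n_r-F_r$ on $\Sp_V$. By \eqref{eq:F}, we have $\norm{E_r}_1\leq cr$ and $\norm{E_r}_2\leq c$. Suppose that $P(u)+E_r(u)=0$ for some $(r,u)\in\mathcal U$. Then
\[
 n:=n_r(u)=-\bigl(I-\chi_r(u)\Pi_r(u)\bigr)P(u).
\]
The operator in parentheses is positive semidefinite, so $\ip{n}{P(u)}\leq0$, and the second alternative in \eqref{eq:good} holds. In particular, $\chi_r(u)=1$ and $n\in\Im(I-\Pi_r(u))$. This space is spanned by eigenvectors of $\nabla P(u)\nabla P(u)^*$ with eigenvalues above $r^2$. Hence, $\norm{\nabla P(u)^*n}\geq r\norm{n}$, which contradicts \eqref{eq:good}. Now Lemma~\ref{lem:shift} applies.
\end{proof}

It remains to run through a separating path while approaching the origin.

\begin{proposition}\label{prop:gluing}
Let $Q_r$ be a separating path. Then there is a $C^{1,1}$ mapping $G$ with jet $(A,Q)$ such that $0$ is an isolated point of $G^{-1}(K)$. If $\norm{Q_r-Q}_2\to0$ as $r\downarrow0$, then $G$ can be chosen of class $C^2$.
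\end{proposition}
\begin{proof}
For $u\in\Sigma$ and $r$ in a compact interval, $Q_r(u)$ is uniformly continuous and stays away from $\Gamma$. Hence, there is a sequence $r_j\downarrow0$ such that
\begin{equation}\label{eq:segments}
 (1-\theta)Q_{r_j}(u)+\theta Q_{r_{j+1}}(u)\notin\Gamma\qquad\text{for all }u\in\Sigma,\ \theta\in[0,1],\ j\geq1.
\end{equation}
Fix a smooth function $\beta\colon\R\to[0,1]$ which equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Denoting the orthogonal projection of $x$ onto $V$ by $x_V$, we extend $Q_{r_j}-Q$ to $\X\setminus\{0\}$ by
\[
 E^j(x):=\bigl(1-\beta(\norm{x_V}/\norm{x})\bigr)(Q_{r_j}-Q)(x_V),
\]
which is understood to be zero if $x_V=0$. This mapping is smooth and positively homogeneous of degree two. Up to a constant factor, it obeys the same bounds on $\Sp_\X$ as $Q_{r_j}-Q$ does on $\Sp_V$.

For each $j$, there is $t_j>0$ such that
\begin{equation}\label{eq:annulus}
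 Ax+Q(x)+(1-\theta)E^j(x)+\theta E^{j+1}(x)\notin K\qquad\text{if }0<\norm{x}\leq t_j,\ \theta\in[0,1].
\end{equation}
Otherwise, take violating sequences $x_k\to0$ and $\theta_k\to\theta$ with $x_k/\norm{x_k}\to u$. Division by $\norm{x_k}$ shows $u\in\Sigma$. Division by $\norm{x_k}^2$ shows that $Q+(1-\theta_k)E^j+\theta_kE^{j+1}$ maps $x_k/\norm{x_k}$ into $K+\Im A$. In the limit, this contradicts \eqref{eq:segments}.

We may assume $t_{j+1}\leq t_j/2$. Set $\beta_j(x):=\beta(\norm{x}/t_j)$ and $G:=A+Q+\rho$, where $\rho(0):=0$ and
\[
 \rho:=E^1+\sum\nolimits_{j\geq1}\beta_j\,(E^{j+1}-E^j)\qquad\text{on }\X\setminus\{0\}.
\]
The sum is locally finite there. For $t_{j+1}\leq\norm{x}\leq t_j$, we have $\rho=(1-\beta_j)E^j+\beta_jE^{j+1}$. Thus, $G(x)\notin K$ by \eqref{eq:annulus}, and
\[
 \norm{\rho(x)}\leq cr_j\norm{x}^2,\qquad\norm{\nabla\rho(x)}\leq cr_j\norm{x},\qquad
 \norm{\nabla^2\rho(x)}\leq c\max_{i=j,j+1}\norm{Q_{r_i}-Q}_2.
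\]
All assertions follow from these estimates.
\end{proof}

\section{Second-order conditions in degenerate optimization}\label{sec:main}

\subsection{The strongest necessary optimality condition}

We can now state our main result. Recall that only Assumption~\ref{ass:standing} is in force.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item\label{it:a} The point $\bar x$ is a local minimizer of \eqref{eq:P} for some admissible data.
\item\label{it:b} The point $\bar x$ is a strict local minimizer of \eqref{eq:P} for some admissible data of class $C^{1,1}$.
\item\label{it:c} There exists a multiplier field.
\item\label{it:d} There are $\mu>0$ and a continuous mapping $\lambda\colon(0,1]\times\Sigma\to\Lambda\cap\Sp_\E$ such that, for all $\varepsilon\in(0,1]$ and $u\in\Sigma$,
\begin{equation}\label{eq:prox}
 \ip{\lambda(\varepsilon,u)}{Q(v)}+\mu\norm{v-u}^2>-\varepsilon\qquad\text{for all }v\in C.
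\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
If $C=\{0\}$, then $\dist(Ax,K)\geq c\norm{x}$ for some $c>0$, so $0$ is isolated in $(A+Q)^{-1}(K)$. By Lemma~\ref{lem:translation}, all four statements are true. From now on, let $C\neq\{0\}$.

Clearly, \ref{it:b} implies \ref{it:a}. Assume \ref{it:d}, and let $\bar\lambda$ be an accumulation point of $\{\lambda(\varepsilon_k,u_k)\}$, where $\varepsilon_k\to0$ and $u_k\to u$. Then $\ip{\bar\lambda}{Q(v)}+\mu\norm{v-u}^2\geq0$ holds on $C$, and $\ip{\bar\lambda}{Q(u)}\geq0$ follows. If this number is zero, we insert $u+\tau v$ with $v\in C$, divide by $\tau$, and let $\tau\downarrow0$ to find $\ip{\bar\lambda}{Q(u,v)}\geq0$. Thus, $\bar\lambda\in\mathcal M(u)$, which shows \ref{it:c}.

Each of \ref{it:a} and \ref{it:c} yields a reduced field, the former by Lemma~\ref{lem:translation} and Proposition~\ref{prop:necessity}, the latter by Lemma~\ref{lem:field_to_reduced}. Proposition~\ref{prop:path} then provides a separating path $Q_r$, and \ref{it:b} follows from Proposition~\ref{prop:gluing} and Lemma~\ref{lem:translation}. It remains to deduce \ref{it:d} from the existence of this path.

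With $Q_r(0):=0$, the derivatives $\nabla Q_r$ have a common Lipschitz constant $L>0$ on $V$. For $u\in\Sigma$, consider
\begin{equation}\label{eq:penalty}
 \min_v\{\dist(Q_r(v),\Gamma)+L\norm{v-u}^2\,|\,v\in C\}.
\end{equation}
Since $\dist(y,\Gamma)=\max\{\ip{\lambda}{y}\,|\,\lambda\in\Lambda,\ \norm{\lambda}\leq1\}$, the objective function is strongly convex with modulus $L$. Hence, there is a unique minimizer $p$, which depends continuously on $(r,u)$. We have $p\neq0$, because the objective value $\tau^2\dist(Q_r(u),\Gamma)+L(1-\tau)^2$ at $\tau u$ is smaller than the value $L$ at $0$ for small $\tau>0$. Consequently, $Q_r(p)\notin\Gamma$.

Outside of $\Gamma$, the function $\dist(\cdot,\Gamma)$ is continuously differentiable, and its gradient is the normalized projection onto $\Lambda$. Let $\lambda\in\Lambda\cap\Sp_\E$ be this gradient at $Q_r(p)$. It depends continuously on $(r,u)$. The convex function $v\mapsto\ip{\lambda}{Q_r(v)}+L\norm{v-u}^2$ has the same value and the same derivative at $p$ as the objective function of \eqref{eq:penalty}. It is therefore minimized over $C$ by $p$, and so it is positive on $C$. Moreover, for some $c\geq1$,
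\[
 \norm{Q_r(v)-Q(v)}\leq cr\norm{v}^2\leq2cr+c\norm{v-u}^2.
\]
Choosing $r:=\varepsilon/(2c)$ and $\mu:=L+c$, we obtain \eqref{eq:prox}.
\end{proof}

In particular, the existence of a multiplier field does not depend on the choice of $\Xi$. Let us spell out the meaning of the theorem for optimality conditions.

\begin{corollary}\label{cor:strongest}
If $\bar x$ is a local minimizer of \eqref{eq:P}, then a multiplier field exists. Conversely, consider any condition on $D$ and on the values and the first two derivatives of the data at $\bar x$ which is necessary for local optimality under Assumption~\ref{ass:standing}. This condition holds whenever a multiplier field exists.
\end{corollary}
\begin{proof}
The data $(\varphi,g)$ are admissible, which gives the first claim. For the second one, apply the condition to the data from Theorem~\ref{thm:main}\,\ref{it:b}.
\end{proof}

\subsection{A comparison with mixed-order conditions}

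Mixed-order conditions do not use $\nabla^2\varphi(\bar x)$. The strongest condition of this kind is an alternative, as are the conditions in \cite[Section~4.3]{BM}. In our setting, M-stationarity of $\bar x$ is the Karush--Kuhn--Tucker property, i.e., the existence of $(\alpha,\zeta)\in\Lambda$ with $\alpha>0$.

\begin{corollary}\label{cor:mixed}
The point $\bar x$ is a local minimizer for some data which are twice differentiable at $\bar x$ and have the given $\nabla\varphi(\bar x)$, $g(\bar x)$, $\nabla g(\bar x)$, and $\nabla^2g(\bar x)$ if and only if $\bar x$ is M-stationary or a multiplier field exists.
\end{corollary}
\begin{proof}
Let $\lambda=(\alpha,\zeta)\in\Lambda\cap\Sp_\E$ with $\alpha>0$. After adding a large multiple of $\norm{x-\bar x}^2$ to $\varphi$, we have $\ip{\lambda}{Q(u)}>0$ on $\Sigma$, and $\lambda$ is a constant multiplier field. If there is no such $\lambda$, then the sets $\mathcal M(u)$ do not depend on $\nabla^2\varphi(\bar x)$. In both cases, the claim follows from Theorem~\ref{thm:main}.
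\end{proof}

Let $D$ be convex and polyhedral, and suppose that $\bar x$ is not M-stationary. Then $\Gamma=\R\times(\mathcal T_D(\bar y)+\Im\nabla g(\bar x))$. The directions $u\in\Sigma$ with $Q(u)\in\Gamma$ are those called critical of order $(1,2)$ in \cite{BM}. For all other $u\in\Sigma$, the first alternative in the definition of $\mathcal M(u)$ can be satisfied. For $Q(u)\in\Gamma$, only the second alternative is possible. By Farkas' lemma, $\mathcal M(u)\neq\emptyset$ then means that
\[
 \alpha\nabla\varphi(\bar x)+\nabla^2\ip{y^*}{g}(\bar x)u+\nabla g(\bar x)^*z^*=0,\qquad\nabla g(\bar x)^*y^*=0
\]
holds for some $\alpha\geq0$ and $y^*,z^*\in\mathcal N_D(\bar y)$ with $y^*\neq0$. This is the FJ form of the mixed-order condition from \cite{AAI,BM,Gfrerer2014}, and $2$-regularity in direction $u$ excludes $\alpha=0$, see \cite[Section~3.2]{BM}. Hence, that condition expresses the nonemptiness of the sets $\mathcal M(u)$. The new part of Definition~\ref{def:field} is continuity.

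\subsection{The role of continuity}

We call $\kappa:=\dim N$ the \emph{defect} of \eqref{eq:P} at $\bar x$. It is the codimension of $\spa\mathcal T_D(\bar y)+\Im\nabla g(\bar x)$. For a standard nonlinear program, it is the number of equality constraints minus the rank of their Jacobian. The next result and the subsequent example locate the defect at which continuity starts to matter. We make no claim of novelty for the nondegenerate case $\kappa=0$, cf.\ \cite{Gfrerer2006}.

\begin{proposition}\label{prop:defect}
Let $\kappa\leq1$ and $\mathcal M(u)\neq\emptyset$ for all $u\in\Sigma$. Then $\bar x$ is a strict local minimizer for some admissible data of class $C^2$. In particular, a multiplier field exists.
\end{proposition}
\begin{proof}
As in the proof of Theorem~\ref{thm:main}, we may assume $C\neq\{0\}$. By Lemma~\ref{lem:shift}, Proposition~\ref{prop:gluing}, and Lemma~\ref{lem:translation}, it suffices to find a path $E_r$ with values in $N$ and $\norm{E_r}_2\leq cr$ such that $P+E_r$ has no zero in $\Omega_1$. If $P$ has none, take $E_r:=0$.

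Otherwise, Lemma~\ref{lem:M_on_Omega} shows that $\kappa=1$ and that $\nabla P(u)=0$ at each zero $u\in\Omega$ of $P$. We identify $N$ with $\R$ and fix such a zero $u$, so that $P(u+v)=P(v)$ for all $v\in V$. If $P$ were indefinite, there would be arbitrarily small $v$ with $P(v)=0$ and $\nabla P(v)\neq0$. Then $u+v\in\Omega$ would be a zero with nonvanishing derivative. Hence, $P$ is semidefinite, and one of the paths $E_r(x):=\pm r\norm{x}^2$ has the desired property.
\end{proof}

In the following two examples, $\bar x=0$, $D=\{0\}$, and the data are quadratic forms. Thus, $A=0$, $Q=(\varphi,g)$, $C=\X$, and $\Lambda=\R_+\times\Y$. Furthermore, $\mathcal M(u)$ is nonempty whenever $g(u)\neq0$ or $\varphi(u)>0$.

\begin{example}\label{ex:defect_two}
On $\R^3$, let $\varphi(x):=x_3^2-x_1^2$ and $g(x):=(x_1x_3-x_2^2,\,x_2x_3)$, so that $\kappa=2$. The only unit vectors with $g(u)=0$ and $\varphi(u)\leq0$ are $(\pm1,0,0)$, and for these, $(0,0,1)\in\mathcal M(u)$. Hence, all the sets $\mathcal M(u)$ are nonempty.

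Let $u(\tau)$ be the normalization of $(1,\tau,\tau^2)$ for $|\tau|\leq1/2$, and let $(\alpha,y_1,y_2)\in\mathcal M(u(\tau))$. Then $\alpha(\tau^4-1)+y_2\tau^3\geq0$, so $y_2\tau\geq0$. If $y_2=0$, we get $\alpha=0$ and $y_1\nabla g_1(u(\tau))=0$, which is impossible. For small $\varepsilon$, the last component of a multiplier field would thus change its sign along $u(\cdot)$ without vanishing. Therefore, no multiplier field exists.
\end{example}

\begin{example}\label{ex:hairy}
For $d\geq2$ and $(\tau,x)\in\R\times\R^d$, let $\varphi(\tau,x):=\tau^2-\norm{x}^2$ and $g(\tau,x):=\tau x$. The unit vectors with $g(u)=0$ and $\varphi(u)\leq0$ are $u=(0,x)$, and
\[
 \mathcal M(0,x)=\{(0,y)\,|\,\norm{y}=1,\ \ip{y}{x}=0\}.
\]
Thus, all the sets $\mathcal M(u)$ are nonempty for every $d$. Each of the forms $\pm\tau\ip{y}{x}$ with $y\neq0$ has exactly one negative eigenvalue, so the index conditions from \cite{Arutyunov1998} hold as well.

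For small $\varepsilon$, the tangential part of a multiplier field is a continuous tangent vector field without zeros on the unit sphere of $\R^d$. By the hairy ball theorem, none exists if $d$ is odd. In this case, the origin is not a local minimizer for any admissible data. If $d$ is even, take an invertible skew-symmetric matrix $J$. The admissible constraint $\tau x+\norm{x}^2Jx=0$ forces $x=0$, and the origin becomes a strict local minimizer.
\end{example}

\subsection{Twice continuously differentiable data}\label{sec:C2}

Theorem~\ref{thm:main} yields data whose second-order derivatives are bounded, but possibly discontinuous at $\bar x$. This can be improved under an assumption on the quadratic mapping $P$ which is a counterpart of the metric pseudo-subregularity of order two used in \cite{BM,Gfrerer2014}. It holds in Example~\ref{ex:hairy}.

\begin{proposition}\label{prop:C2}
Assume that $P$ is metrically subregular at each of its zeros $u\in\Omega$, i.e., $\dist(v,P^{-1}(0))=O(\norm{P(v)})$ as $v\to u$ in $V$. If a multiplier field exists, then $\bar x$ is a strict local minimizer for some admissible data of class $C^2$.
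\end{proposition}
\begin{proof}
Again, we may assume $C\neq\{0\}$. For each $r_0>0$, there is $\bar\delta>0$ such that
\[
 (r,u)\in\mathcal U,\ r\geq r_0,\ \dist(u,Z)<\bar\delta
 \quad\Longrightarrow\quad\norm{\nabla P(u)^*P(u)}\geq\bar\delta\norm{P(u)}.
\]
Otherwise, we find $u_k\to u\in Z\cap\Omega$ with $P(u_k)\neq0$ and $\nabla P(u_k)^*P(u_k)=o(\norm{P(u_k)})$, as well as zeros $z_k$ of $P$ with $u_k-z_k=O(\norm{P(u_k)})$. Taking the inner product of \eqref{eq:taylor} for $x:=u_k$ and $z:=z_k$ with $P(u_k)$ gives $\norm{P(u_k)}^2=o(\norm{P(u_k)}^2)$, a contradiction.

The largest such $\bar\delta\leq1$ is a nondecreasing function of $r_0$. Using Lemma~\ref{lem:field_to_reduced}, we apply Lemma~\ref{lem:smoothing} with a positive continuous minorant $\delta$ of it. For $(r,u)\in\mathcal U$, the vector $n:=-P(u)$ violates \eqref{eq:good}, so $P(u)+n_r(u)\neq0$. Now use Lemma~\ref{lem:shift} with $E_r:=n_r$, Proposition~\ref{prop:gluing}, and Lemma~\ref{lem:translation}.
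\end{proof}

Without an additional assumption, the class $C^{1,1}$ in Theorem~\ref{thm:main}\,\ref{it:b} cannot be replaced by $C^2$. To see this, we use the quadratic Hopf mapping $H\colon\R^4\to\R^3$, given in complex notation by $H(a_1,a_2):=(|a_1|^2-|a_2|^2,2a_1\bar a_2)$. It satisfies $\norm{H(a)}=\norm{a}^2$ and generates $\pi_3(S^2)\cong\mathbb Z$. We also need $\pi_4(S^3)\cong\mathbb Z/2$, see \cite[Chapter~4]{Hatcher} for both facts.

\begin{example}\label{ex:hopf}
For $(x_0,v,z,w)\in\R\times\R\times\R\times\R^4$ with $w=(w',w_4)\in\R^3\times\R$, let
\[
 \varphi:=-x_0,\qquad g:=\bigl(x_0v-zw_4,\ \norm{w}^2-z^2,\ H(w',v)\bigr),\qquad D:=\{0\},\qquad\bar x:=0.
\]
Here, $V=\R^7$, $N\cong\R^5$, $P=g$, and $\Omega=\{x_0>0\}$.

\emph{The statements of Theorem~\ref{thm:main} hold.}
Write $\xi:=(z,w)$. The mapping
\[
 p(\xi):=\bigl(\norm{w}^2-z^2,\ H(w',zw_4)\bigr)\in\R^4
\]
vanishes only at $0\in\R^5$. It depends on $(z,w_4)$ only through the complex number $(z+\mathrm iw_4)^2$. Hence, $p\colon\R^5\setminus\{0\}\to\R^4\setminus\{0\}$ factors through a self-map of $\R^5\setminus\{0\}$ of degree two, and its class in $\pi_4(S^3)$ is zero. Thus, there is a continuous mapping $n\colon(0,1]\times\R^5\to S^3$ with $n(s,\xi)=p(\xi)/\norm{p(\xi)}$ for $\norm{\xi}\geq s$. Indeed, as $\norm{\xi}$ decreases from $s$ to $s/2$, one evaluates $p/\norm{p}$ on the ray of $\xi$ at radii running from $s$ to $1$, and one fills the remaining ball with a fixed null-homotopy.

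For the point $u\in\Omega_1$ on the ray of $(1,v,\xi)$, set
\[
 \nu(s,u):=(0,n(s,\xi))+3g(1,v,\xi).
\]
With $y:=v-zw_4$ and $a:=(w',zw_4)$, we have $g(1,v,\xi)=(y,p(\xi)+\Delta)$, where
\[
 \norm{\Delta}\leq2\norm{a}|y|+y^2\leq\norm{a}^2+2y^2\leq\norm{p(\xi)}+2y^2.
\]
For $\norm{\xi}\geq s$, this gives $\ip{\nu}{g}\geq-2y^2+3\norm{g}^2\geq\norm{g}^2>0$ at $(1,v,\xi)$. Along sequences as in Definition~\ref{def:reduced}, we therefore have $\xi_k\to0$. At the limit $(1,v,0)$, the last four components of $g$ have norm $v^2$, so $-v^2+3v^2\leq0$ and $v=0$. At $(1,0,0)$, both $g$ and the derivatives of its last four components vanish. Hence, $\nu$ is a reduced field, and Propositions~\ref{prop:path} and~\ref{prop:gluing} apply.

\emph{The origin is not a local minimizer for any admissible data $(\tilde\varphi,\tilde g)$ of class $C^2$.}
As $t\downarrow0$, the mappings $t^{-2}\tilde g(t(1,v,\xi))$ converge to $g(1,v,\xi)$ in $C^2$ on bounded sets. For small $t$, $|z|\leq1$, and $\norm{w}\leq2$, we solve the first equation for $v$ and insert the result into the other four. This yields a mapping $(a_t,b_t)$ with values in $\R\times\R^3$ which converges to $p$ in $C^2$. Suppose that it has no zero for some small $t$.

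The function $a_t(z,\cdot)$ is strongly convex and positive for $\norm{w}=2$. Let $m(z)$ be its minimum and $c(z)$ its minimizer. If $m(z)\leq0$, then each ray from $c(z)$ with direction $\theta\in S^3$ contains exactly one zero $w(z,\theta)$ of $a_t(z,\cdot)$, and this zero depends continuously on $(z,\theta)$. The class of $\theta\mapsto b_t(z,w(z,\theta))$ in $\pi_3(\R^3\setminus\{0\})\cong\mathbb Z$ is thus constant on each interval where $m\leq0$. For $z=\pm1$, this mapping is close to $\theta\mapsto H(\theta',\pm\theta_4)$, so its class is $\pm1$. If $m(z)=0$, the mapping is constant, and its class is $0$. The maximal interval $[z_0,1]\subset[-1,1]$ on which $m\leq0$ satisfies $z_0=-1$ or $m(z_0)=0$, and both cases are contradictory.

Hence, for all small $t$, there is a feasible point $t(1,v,\xi)$ with bounded $(v,\xi)$. At this point, $\tilde\varphi=-t+o(t)<0$.
\end{example}

\section{The semialgebraic case}\label{sec:semialgebraic}

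Definition~\ref{def:field} quantifies over continuous mappings, so it is not evident that it admits a finite description. We now show that it does if $K$ is semialgebraic, as is the case for the usual reductions in nonlinear, second-order cone, and semidefinite programming. A family of sets $B_\tau$, $\tau\in T$, is called semialgebraic if $\{(\tau,b)\,|\,b\in B_\tau\}$ is a semialgebraic set. The following selection result is proven in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:selection}
Let $B_\tau$, $L_\tau$, and $E_\tau$ be semialgebraic families over a semialgebraic set $T$ such that $B_\tau$ and $L_\tau$ are compact and $E_\tau$ is open in $B_\tau\times L_\tau$. Then $T$ can be partitioned into finitely many semialgebraic sets $T'$ with the following property. If, for one $\tau\in T'$, the set $E_\tau$ contains the graph of a continuous mapping $B_\tau\to L_\tau$, then this is true for all $\tau\in T'$, and these mappings can be chosen jointly continuous in $\tau\in T'$ and $b\in B_\tau$.
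\end{lemma}

\begin{theorem}\label{thm:semialgebraic}
Fix $\X$ and a closed, convex, semialgebraic cone $K\subset\E$.
\begin{enumerate}
\item\label{it:sa_a} A multiplier field exists if and only if there is $\mu>0$ such that, for each $\varepsilon\in(0,1]$, some continuous mapping $\lambda(\varepsilon,\cdot)\colon\Sigma\to\Lambda\cap\Sp_\E$ satisfies \eqref{eq:prox} for all $u\in\Sigma$. That is, continuity in $\varepsilon$ can be dropped.
\item\label{it:sa_b} The jets $(A,Q)$ which admit a multiplier field form a semialgebraic set.
\end{enumerate}
\end{theorem}
\begin{proof}
Since \eqref{eq:prox} is preserved when $\mu$ increases, we may require $\mu>\norm{Q}$. Let $T$ consist of all $\tau=(A,Q,\mu,\varepsilon)$ with $\mu>\norm{Q}$ and $\varepsilon\in(0,1]$. Set $B_\tau:=\Sigma$, $L_\tau:=\Lambda\cap\Sp_\E$, and
\[
 E_\tau:=\Bigl\{(u,\lambda)\in B_\tau\times L_\tau\,\Big|\,\min_{v\in C}\bigl(\ip{\lambda}{Q(v)}+\mu\norm{v-u}^2\bigr)>-\varepsilon\Bigr\}.
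\]
By strong convexity, the minimum is attained and continuous in $(u,\lambda)$, so $E_\tau$ is open in $B_\tau\times L_\tau$. The three families are semialgebraic by the Tarski--Seidenberg theorem. According to Lemma~\ref{lem:selection}, the set $T_0$ of all $\tau$ for which $E_\tau$ contains the graph of a continuous mapping is a union of sets $T'$ and, hence, semialgebraic.

Suppose that $(A,Q,\mu,\varepsilon)\in T_0$ for all $\varepsilon\in(0,1]$. One of the finitely many semialgebraic sets $T'$ contains these points for all $\varepsilon$ in some interval $(0,\varepsilon_0]$. Lemma~\ref{lem:selection} gives a continuous mapping $\lambda$ on $(0,\varepsilon_0]\times\Sigma$ which satisfies \eqref{eq:prox}. Then $\lambda(\min\{\varepsilon,\varepsilon_0\},u)$ is as in Theorem~\ref{thm:main}\,\ref{it:d}, which proves the nontrivial part of \ref{it:sa_a}. The set in \ref{it:sa_b} is now described by the formula $\exists\mu\ \forall\varepsilon\in(0,1]\colon(A,Q,\mu,\varepsilon)\in T_0$, and another application of the Tarski--Seidenberg theorem completes the proof.
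\end{proof}

For fixed $D$, $\bar y$, and $\Xi$, the jet $(A,Q)$ is a polynomial function of the first two derivatives of $\varphi$ and $g$ at $\bar x$. Hence, if $K_0$ is semialgebraic, the derivatives which occur at local minimizers are described by a Boolean combination of finitely many polynomial inequalities.

\section{Concluding remarks}

We have characterized the first- and second-order derivatives which can occur at local minimizers of problems with cone reducible constraints. Apart from the existence of a suitable multiplier in each critical direction, the only restriction is that these multipliers can be chosen continuously in an asymptotic sense. In the class of data which are twice differentiable at the reference point, necessary conditions of second order therefore cannot be improved any further.

Some questions remain open. Example~\ref{ex:hopf} shows that continuity of the second-order derivatives creates additional obstructions, and we have not determined them outside the settings of Propositions~\ref{prop:defect} and~\ref{prop:C2}. For disjunctive problems, such as those with complementarity constraints, our necessary condition applies to each branch, but a converse would require one perturbation which serves all branches. Finally, the proof of Theorem~\ref{thm:semialgebraic} shows that the polynomial inequalities exist but does not produce them. Explicit criteria for small defects would be useful.

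\appendix

\section{Missing proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Consider the self-adjoint operator $\mathbf b:=\left(\begin{smallmatrix}0&b\\b^*&0\end{smallmatrix}\right)$. The operators $\phi(bb^*)$ and $\phi(bb^*)b$ are blocks of $f(\mathbf b)$ for $f(s):=\phi(s^2)$ and $f(s):=s\phi(s^2)$, respectively. Both functions are smooth with compact support. Hence,
\[
 f(\mathbf b)=\int_\R\hat f(\tau)\exp(\mathrm i\tau\mathbf b)\,\mathrm d\tau
\]
for a rapidly decreasing function $\hat f$. By Duhamel's formula and unitarity, the $j$-th derivative of $\mathbf b\mapsto\exp(\mathrm i\tau\mathbf b)$ on the space of self-adjoint operators has norm at most $|\tau|^j$. Differentiation under the integral gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translation}]
If $\bar x$ is a local minimizer for the admissible data $(\tilde\varphi,\tilde g)$, then
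\[
 G(x):=\bigl(\tilde\varphi(\bar x+x)-\varphi(\bar x)+\norm{x}^4,\ \Xi(\tilde g(\bar x+x))\bigr)
\]
has the required properties. Conversely, let $G=(G_0,G_1)$ be given. Denote by $\pi_0$ the orthogonal projection onto $\ker\nabla\Xi(\bar y)$. Then $\Theta(y):=(\Xi(y),\pi_0(y-\bar y))$ is a $C^2$ diffeomorphism around $\bar y$. With the second-order Taylor polynomial $g_2$ of $g$ at $\bar x$, set
\[
 \tilde\varphi(\bar x+x):=\varphi(\bar x)+G_0(x),\qquad
 \tilde g(\bar x+x):=\Theta^{-1}\bigl(G_1(x),\pi_0(g_2(\bar x+x)-\bar y)\bigr).
\]
The mappings $\Theta\circ\tilde g$ and $\Theta\circ g$ agree up to order two at $\bar x$, so these data are admissible. They inherit the asserted regularity from $G$. If $x$ is small and $\bar x+x$ is feasible with $\tilde\varphi(\bar x+x)\leq\varphi(\bar x)$, then $G(x)\in K$ and, thus, $x=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
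We use Hardt's theorem, see \cite[Theorem~9.3.2]{BCR}. It states that the target of a continuous semialgebraic mapping can be partitioned into finitely many semialgebraic sets over each of which the mapping is homeomorphic to the projection of a product. Finitely many given semialgebraic subsets of the domain can be required to become products as well. We also use that a compact semialgebraic set can be triangulated compatibly with finitely many semialgebraic subsets, see \cite[Theorem~9.2.1]{BCR}.

Let $\mathcal B$, $\mathcal L$, and $\mathcal E$ be the total sets of the three families, and let $p\colon\mathcal E\to\mathcal B$ be the projection. Hardt's theorem for $p$ gives a partition of $\mathcal B$. We then apply the theorem to the projections onto $T$ of $\mathcal B$ with this partition, of $\mathcal L$, and of the total set of the family $B_\tau\times L_\tau$ with its subset $\mathcal E$. After replacing $T$ by a piece of a finite partition, we may thus assume the following:
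\begin{itemize}
\item $\mathcal B=T\times B$ and $\mathcal L=T\times L$ for finite simplicial complexes $B$ and $L$,
\item $\mathcal E$ is open in $T\times B\times L$,
\item $p$ is trivial over $T\times\sigma$ for each open simplex $\sigma$ of $B$.
\end{itemize}
After one more subdivision of $T$, there is also a homeomorphism $\mathcal E\cong T\times E$ over $T$ which maps each $p^{-1}(T\times\sigma)$ onto a product $T\times E^\sigma$.

Suppose that one of the sets $E_\tau$ contains the graph of a continuous mapping. This gives a continuous mapping $B\to E$ which sends each $\sigma$ into $E^\sigma$. Via the last homeomorphism, we obtain a continuous mapping $s_0\colon T\times B\to\mathcal E$ with $p(s_0(\tau,b))=(\tau,h_0(\tau,b))$, where $h_0(\tau,\cdot)$ maps each open simplex into itself. The same is then true for
\[
 h_t(\tau,b):=(1-t)h_0(\tau,b)+tb,\qquad t\in[0,1].
\]
It suffices to lift this homotopy, i.e., to extend $s_0$ to a homotopy $s_t$ in $\mathcal E$ with $p(s_t(\tau,b))=(\tau,h_t(\tau,b))$. Indeed, the component of $s_1$ in $L$ is then the desired mapping.

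We proceed by induction on the dimension of the simplices. For an open simplex $\sigma$, the lift is already prescribed on the closed subset of $T\times\cl\sigma\times[0,1]$ where $t=0$ or $b\in\partial\sigma$. Since $L$ is a neighborhood retract of a Euclidean space, its component in $L$ extends continuously to a neighborhood of this subset. As $\mathcal E$ is open, this defines a lift on a smaller open neighborhood $O$. The set $O_1$ of all $(\tau,b)$ with $\{(\tau,b)\}\times[0,1]\subset O$ is open and contains $T\times\partial\sigma$. Choose a continuous function $\vartheta\colon T\times\cl\sigma\to[0,1]$ which equals $1$ near $T\times\partial\sigma$ and $0$ outside of $O_1$.

We keep the lift for $t\leq\vartheta(\tau,b)$. If $t>\vartheta(\tau,b)$, then $b\in\sigma$. In this case, let $s_t(\tau,b)$ be the point over $(\tau,h_t(\tau,b))$ which, in the trivialization of $p$ over $T\times\sigma$, has the same fiber coordinate as $s_{\vartheta(\tau,b)}(\tau,b)$. The resulting lift is continuous over $T\times\sigma$ and unchanged near $T\times\partial\sigma$. This completes the induction.
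\end{proof}

\end{document}
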